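# Tight Bounds for Closeness Testing, Tolerant Testing, and Entropy Estimation on a Blackboard

Claude

*Autonomous unpublished manuscript*

## Abstract

The number of samples needed to test or estimate label-invariant properties of a distribution on $k$ symbols is well understood when one analyst holds all the data. We study these tasks when each user holds one sample and may write at most $\ell$ bits on a public blackboard, over any number of rounds. Existing lower bounds for such high-dimensional testing problems assume that users speak once, and they start from a simple null hypothesis. We prove a divergence bound that needs neither assumption. It shows that closeness testing at distance $\alpha$ takes $\Theta(k/(\alpha^2 2^{\ell/2})+k^{2/3}/\alpha^{4/3}+\sqrt k/\alpha^2)$ users. It also shows that tolerant uniformity testing, support size estimation, and entropy estimation take $\Theta(k/\min\{\ell,\log k\})$ users at every fixed accuracy. To our knowledge, the latter lower bound is new even without interaction. More generally, we bound the minimax error for any bounded Lipschitz additive functional from both sides by polynomial approximation errors of degree $\Theta(\ell)$.

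**Keywords:** distribution testing; communication constraints; blackboard protocols; moment matching; polynomial approximation.

## 1. Introduction

Many questions about an unknown distribution on $k$ symbols can be answered with far fewer samples than are needed to learn it. Deciding whether two unknown distributions are equal or at distance $\alpha$ takes $\Theta(k^{2/3}/\alpha^{4/3}+\sqrt k/\alpha^2)$ samples (Batu et al., 2013; Valiant, 2011; Chan et al., 2014). Estimating the entropy, the support size, or the distance to uniformity at fixed accuracy takes $\Theta(k/\log k)$ samples (Valiant and Valiant, 2011a,b). The logarithmic saving is explained by polynomial approximation at degree $\Theta(\log k)$ (Jiao et al., 2015; Wu and Yang, 2016, 2019).

These rates assume that the analyst sees every sample in full. When each sample belongs to a user who can send only $\ell\le\log_2k$ bits, uniformity testing takes $\Theta(k/(\alpha^22^{\ell/2}))$ users, both for simultaneous messages with public coins (Acharya et al., 2020b,c) and when users speak once each in sequence (Acharya et al., 2022). Two obstacles stand in the way of extending this theory. First, the lower bounds do not cover protocols that return to a user. Diakonikolas et al. (2019) leave this case open, and in the related setting of local privacy such protocols can be exponentially more powerful (Joseph et al., 2020). Second, the arguments compare a mixture with one fixed product distribution, whereas the hard instances for the tasks above are mixtures under both hypotheses.

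We remove both obstacles and obtain the following numbers of users, each tight up to constant factors.

| Task | Without constraints | Blackboard, $\ell$ bits per user |
|---|---|---|
| Closeness testing | $\dfrac{k^{2/3}}{\alpha^{4/3}}+\dfrac{\sqrt k}{\alpha^2}$ | $\dfrac{k}{\alpha^22^{\ell/2}}+\dfrac{k^{2/3}}{\alpha^{4/3}}+\dfrac{\sqrt k}{\alpha^2}$ |
| Tolerant uniformity testing, support size, entropy (fixed accuracy) | $\dfrac{k}{\log k}$ | $\dfrac{k}{\min\{\ell,\log k\}}$ |

For the first row, the term $k/(\alpha^22^{\ell/2})$ was known to be necessary only when users speak once. For the second, the only earlier lower bounds we know of are the unconstrained one and the sequential bound $k/2^{\ell/2}$ inherited from uniformity testing. Our result shows that the saving from additional bits is linear rather than exponential.

Blackboard lower bounds are available for parameter estimation (Braverman et al., 2016; Barnes et al., 2020), and Kazemi and Jog (2026) study the information cost of testing between two simple hypotheses. Diakonikolas et al. (2019) give closeness testers with small total communication, and Li and Lyu (2025) prove multi-pass memory lower bounds for uniformity testing. Those resources differ from a per-user budget. The protocols that we rule out may write far more bits in total than an unconstrained tester would need to publish its whole sample.

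Section 2 describes the protocols, the inference tasks, and a Poisson sampling model.

In Section 3, we prove the divergence bound. Roughly, a blackboard protocol learns no more about a bounded perturbation of Poisson counts than it would by inspecting $2^\ell$ symbols, however large the domain is. We extend the bound to composite hypotheses using *decoys*, which are moderately heavy symbols present under both hypotheses. The difference between two mixtures can be attributed entirely to the decoys, after which every other symbol may be revealed.

In Section 4, we apply this to closeness testing. In Section 5, we treat general additive functionals, and in Section 6 we specialize to tolerant testing, support size, and entropy. Section 7 concludes. All proofs are in Appendix B.

## 2. Overview of Blackboard Protocols

Logarithms are natural unless a base is shown. We write $\mathrm{TV}$ for total variation distance, $\mathrm{KL}$ for Kullback–Leibler divergence, and $\mathrm{Poi}(t)$ for the Poisson law with mean $t$.

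### 2.1 Protocols and Their Factorization

User $i$ holds one sample $X_i$. A deterministic *blackboard protocol* is a finite binary tree. At each internal node, a specified user writes a bit that is a function of the node and of that user's sample. The *transcript* $\Pi$ is the leaf reached, and the output is a function of $\Pi$. In an *$\ell$-bit protocol*, no user writes more than $\ell$ bits on any path.

Protocols may use public coins, which we regard as part of the transcript. Private coins add nothing, since making them public changes neither the output law nor the bit counts. A protocol is *sequential* if each user sends a single message, and *one-shot* if in addition no message depends on earlier ones.

For each node $\pi$ of a deterministic protocol, let $A_i(\pi)$ be the set of samples consistent with the bits user $i$ has written. Then

$$
\mathbb I(x\text{ leads to }\pi)=\prod_i\mathbb I\big(x_i\in A_i(\pi)\big).\qquad\textit{(rectangle factorization)}\tag{1}
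$$

### 2.2 Inference Tasks

Samples are independent, distributions are on $[k]$, and a protocol must succeed with probability at least $2/3$.

- *Closeness testing.* One known group of $n$ users samples from $p$ and another from $q$. Decide whether $p=q$ or $\mathrm{TV}(p,q)\ge\alpha$.
- *Tolerant uniformity testing.* Decide whether the total variation distance from $p$ to the uniform law is at most $\varepsilon_1$ or at least $\varepsilon_2$.
- *Support size estimation.* Given that every nonzero mass of $p$ is at least $1/k$, estimate the support size within $\varepsilon k$.
- *Entropy estimation.* Estimate $H(p)=-\sum_xp(x)\log p(x)$ within $\varepsilon$.

### 2.3 Populations

In our lower bounds, a sample is a pair $X_i=(Y_i,\sigma_i)$ consisting of a *cell* $Y_i\in[d]$ and a *mark* $\sigma_i\in\Sigma$, where $m=|\Sigma|\in\{1,2\}$. The mark will record the user's group in closeness testing.

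A law $\nu$ on $\mathbb N^\Sigma$ generates a *population* as follows. Draw independent count vectors $C_1,\dots,C_d\sim\nu$, create $C_y(\sigma)$ users holding $(y,\sigma)$, and list all $N$ users in uniformly random order. A protocol for populations may depend on $N$. Given such a protocol, $\mathcal L(\nu)$ denotes the law of $(N,\Pi)$.

Let $\mathrm{Po}_w$ be the law on $\mathbb N^\Sigma$ with independent $\mathrm{Poi}(w/m)$ coordinates. In the population it generates, $N\sim\mathrm{Poi}(dw)$, and given $N$ the samples are independent and uniform.

## 3. A Class of Populations That No Protocol Can Tell Apart

### 3.1 Two Consequences of the Factorization

By (1), the next bit of a user whose sample is independent of the others does not depend on how the other samples are distributed. We may therefore choose a separate reference law for each user. Related decompositions of Hellinger distance are due to Jayram (2009) and Braverman et al. (2016). We write $Q^\Pi$ for the transcript law when the samples have joint law $Q$.

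**Lemma 1 (Decoupling one user at a time).**
*Fix a deterministic protocol. Let $P$ be a product law with marginals $p_i$, and let $Q$ be any law. For each $i$, let $Q_i$ be any law under which $X_i\sim p_i$ is independent of the other samples. If these laws have full support, then*

$$
\mathrm{KL}(Q^\Pi\|P^\Pi)\le\sum_i\mathrm{KL}(Q^\Pi\|Q_i^\Pi).
$$

The second consequence limits how accurately a transcript can locate samples.

**Lemma 2 (Posterior budget).**
*Let $F$ be side information that determines $N$, where $N\sim\mathrm{Poi}(dw)$. Suppose that, given $F$, the samples are independent and uniform on $[d]\times\Sigma$ and a deterministic $\ell$-bit protocol is run. Put $\mu_i(y,\sigma)=\Pr(X_i=(y,\sigma)\mid F,\Pi)$, $\mu_i(y)=\sum_\sigma\mu_i(y,\sigma)$, and*

$$
V_y=\sum_i\mu_i(y)^2,\qquad \Delta_y=\sum_\sigma\Big|\sum_i\mu_i(y,\sigma)-\frac wm\Big|.
$$

*Then the samples are independent given $(F,\Pi)$, and $\mathbb E\sum_y(V_y+\Delta_y^2)\le3\cdot2^\ell w$.*

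### 3.2 Perturbations of Poisson Counts

When $V_y$ and $\Delta_y$ are small, the posterior law of $C_y$ is close to its prior. Lemma 2 says that this holds for most cells. The following theorem turns that observation into a bound for the whole transcript.

**Theorem 3 (Perturbation bound).**
*Let $\nu=g\cdot\mathrm{Po}_w$ be a probability law with the same mean vector as $\mathrm{Po}_w$, where $|g-1|\le\delta\le1/2$ everywhere. For every $d$ and every $\ell$-bit protocol,*

$$
\mathrm{KL}\big(\mathcal L(\nu)\,\|\,\mathcal L(\mathrm{Po}_w)\big)\le C_0\,2^\ell\,w(1+w)\,\delta^2,\qquad C_0=2304.
$$

The bound involves neither the number of cells nor the number of rounds. The factor $2^\ell$ cannot be improved, since the users in $\lfloor(2^\ell-1)/m\rfloor$ fixed cells can report their samples exactly.

### 3.3 Composite Hypotheses and Decoys

Theorem 3 has a simple null hypothesis. To compare two arbitrary count laws $\nu_0$ and $\nu_1$, we make each cell a decoy with probability $\kappa$ and use the identity

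$$
(1-\kappa)\nu_1+\kappa\,\mathrm{Po}_w=(1-\kappa)\nu_0+\kappa\Big[\mathrm{Po}_w+\frac{1-\kappa}{\kappa}(\nu_1-\nu_0)\Big].\qquad\textit{(decoy identity)}\tag{2}
$$

The two sides describe the same population. On the left, the ordinary cells carry the signal, and this is the description under which a tester must be correct. On the right, the ordinary cells behave as under the null, and the decoys are slightly non-Poisson. This is the description under which we bound the divergence.

**Theorem 4 (Decoy bound).**
*Let $\kappa\in(0,1)$ and $\delta\le1/2$. Suppose $\nu_0$ and $\nu_1$ have the same finite mean vector and $|\nu_1(c)-\nu_0(c)|\le\delta\kappa\,\mathrm{Po}_w(c)$ for all $c$. Put $\bar\nu_h=(1-\kappa)\nu_h+\kappa\,\mathrm{Po}_w$. For every $d$ and every $\ell$-bit protocol,*

$$
\mathrm{KL}\big(\mathcal L(\bar\nu_1)\,\|\,\mathcal L(\bar\nu_0)\big)\le C_0\,2^\ell\,w(1+w)\,\delta^2.
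$$

#### 3.3.1 Example: Oppositely Biased Marks

Let $\Sigma=\{+,-\}$ and $a,\lambda\in(0,1/2]$. Let $\nu_0$ have two independent $\mathrm{Poi}(\lambda)$ coordinates. Under $\nu_1$, draw a fair sign $\theta$ and use the rates $\lambda(1\pm a\theta)$. For a count vector $c$ with total $t$,

$$
\frac{\nu_1(c)}{\nu_0(c)}=\mathbb E\big[(1+a\theta)^{c_+}(1-a\theta)^{c_-}\big].
$$

Odd powers of $a$ vanish in this expectation, and the coefficient of $a^j$ is at most $\binom tj$ in absolute value. Hence the ratio differs from one by at most $a^22^t\,\mathbb I(t\ge2)$. Since $\nu_0(c)\le e^2\lambda^t\,\mathrm{Po}_2(c)$, we obtain

$$
|\nu_1(c)-\nu_0(c)|\le30\,a^2\lambda^2\,\mathrm{Po}_2(c).\tag{3}
$$

Theorem 4 thus applies with $w=2$, $\kappa=\lambda$, and $\delta=30a^2\lambda$, provided $\delta\le1/2$. The decoys hold only a constant fraction of the users, but they reduce the relative perturbation from order $a^2$ to order $a^2\lambda$.

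## 4. Closeness Testing

**Theorem 5 (Closeness testing on a blackboard).**
*There is a universal $\alpha_0>0$ such that, for all $k\ge2$, $\ell\ge1$, and $\alpha\in(0,\alpha_0]$, the number of users needed for closeness testing with $\ell$-bit blackboard protocols is*

$$
\Theta\Big(\frac{k}{\alpha^22^{\ell/2}}+\frac{k^{2/3}}{\alpha^{4/3}}+\frac{\sqrt k}{\alpha^2}\Big),
$$

*with universal constants. A one-shot protocol attains this bound.*

The upper bound combines the domain compression of Acharya et al. (2020a) with the tester of Chan et al. (2014). The new part is the lower bound. Its hard instance hides light symbols among heavy ones, as in Batu et al. (2013), Valiant (2011), and Diakonikolas and Kane (2016). Identity (2) is what allows us to analyze this instance under arbitrary interaction.

For example, at fixed $\alpha$, the unconstrained rate $k^{2/3}$ is attainable exactly when $\ell\ge\frac23\log_2k-O(1)$. No number of rounds lowers this threshold.

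## 5. Estimation of Any Bounded Additive Functional

Write $u_x=kp(x)$, so that the $u_x$ average to one. For $\varphi:[0,\infty)\to\mathbb R$, define

$$
F_\varphi(p)=\frac1k\sum_{x}\varphi(u_x).\qquad\textit{(additive functional)}
$$

For instance, $\varphi(u)=(1-u)_+$ gives the distance to uniformity. Unconstrained lower bounds for such functionals use two priors that share $\Theta(\log k)$ moments. Against a blackboard protocol, about $\ell$ moments are enough.

**Lemma 6 (Moment matching against protocols).**
*Let $U_0,U_1\in[0,R]$ have the same first $D\ge1$ moments, and let $2^{2-D/2}\le\kappa<1$. Let $W_h$ equal $2R$ with probability $\kappa$ and be distributed as $U_h$ otherwise. Let $\bar\nu_h$ be the law of a $\mathrm{Poi}(\lambda W_h)$ count, where $\lambda=D/(20R)$. For every $d$ and every $\ell$-bit protocol,*

$$
\mathrm{KL}\big(\mathcal L(\bar\nu_1)\,\|\,\mathcal L(\bar\nu_0)\big)\le C_0\,D^2\,2^{\ell-D}/\kappa^2.
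$$

Let $\mathcal R_\varphi(n,\ell)$ be the minimax expected absolute error for $F_\varphi$ over $\ell$-bit protocols with $n$ users, and let

$$
\mathcal E_\varphi(D,R)=\min_{\deg P\le D}\ \sup_{0\le u\le R}\frac{|\varphi(u)-P(u)|}{1+u}.\qquad\textit{(approximation error)}
$$

**Theorem 7 (Approximation degree equals bits per user).**
*Let $c=1/1000$. There is a universal $C$ with the following property. Suppose $1\le\ell\le\log_2k$ and $k2^{-c\ell}\le n\le k$, and put $R=\ell k/n$. For every $1$-Lipschitz $\varphi:[0,\infty)\to[0,1]$,*

$$
\tfrac12\,\mathcal E_\varphi(40\ell,R)-C2^{-c\ell}\ \le\ \mathcal R_\varphi(n,\ell)\ \le\ 2\,\mathcal E_\varphi(\lfloor c\ell\rfloor,R)+\frac2R+C2^{-c\ell}.
$$

*The upper bound is attained by a one-shot protocol and does not require the Lipschitz condition.*

The protocol chooses $2^\ell-1$ symbols at random and applies a polynomial estimator, of the kind used by Jiao et al. (2015) and Wu and Yang (2016), to their counts. The lower bound shows that interaction improves the effective degree by at most a constant factor.

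## 6. Tolerant Testing, Support Size, and Entropy

To cover every fixed accuracy, we use explicit priors. The construction is a variant of that of Valiant and Valiant (2011a), combined with the change of measure of Wu and Yang (2016).

**Lemma 8 (Nearly uniform priors with matching moments).**
*For every $b>1$ and $\eta\in(0,1/10)$, there is an $A\ge 2b$ such that, for all $D\ge1$, there are $U_0,U_1\in\{0\}\cup[1,AD^2]$ with mean one and the same first $D$ moments, satisfying*

$$
\Pr(U_0=1)\ge1-\eta,\qquad \mathbb E[U_0\log U_0]\le\eta,
$$

$$
\Pr(U_1>0)\le1/b+\eta,\qquad \mathbb E[U_1\log U_1]\ge(1-\eta)\log b.
$$

**Theorem 9 (A linear saving in the number of bits).**
*Consider tolerant uniformity testing with fixed $0<\varepsilon_1<\varepsilon_2<1$, support size estimation with fixed $\varepsilon\in(0,1/2)$, or entropy estimation with fixed $\varepsilon>0$. For all sufficiently large $k$ and all $\ell\ge1$, the number of users needed by $\ell$-bit blackboard protocols is*

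$$
\Theta\big(k/\min\{\ell,\log k\}\big),
$$

*with constants depending only on the accuracy parameters. One-shot protocols attain the bound for the first two tasks, and a sequential protocol attains it for entropy.*

For example, with $\ell=\lceil\sqrt{\log k}\rceil$ these tasks take $\Theta(k/\sqrt{\log k})$ users, whereas the earlier lower bounds give only $\Omega(k/\log k)$. The unconstrained rate is attainable exactly when users can send a constant fraction of the bits in their samples.

## 7. Conclusions

We proved a divergence bound for blackboard protocols that allows composite hypotheses and unlimited interaction. It determines the number of users needed for closeness testing and, at fixed accuracy, for tolerant testing, support size, and entropy. In each case, returning to a user saves at most a constant factor. We did not determine how Theorem 9 depends on a vanishing accuracy parameter, or whether its entropy bound can be attained without interaction. Extending Theorem 3 to users who hold several samples is another natural direction.

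## Appendix A. Glossary of Notation

| Symbol | Meaning | Symbol | Meaning |
|---|---|---|---|
| $k,d$ | Numbers of symbols and cells | $\mathrm{Po}_w$ | Poisson count vector of total mean $w$ |
| $n,N$ | Fixed and random numbers of users | $\mathcal L(\nu)$ | Law of $(N,\Pi)$ |
| $\ell$ | Bits per user | $\mu_i$ | Posterior law of $X_i$ |
| $\Pi$ | Transcript | $\kappa$ | Probability of a decoy |
| $C_y$ | Count vector of cell $y$ | $u_x$ | Scaled mass $kp(x)$ |

## Appendix B. Proofs

### Lemma 1 (Decoupling one user at a time)

By the chain rule, $\mathrm{KL}(Q^\Pi\|P^\Pi)$ is a sum over internal nodes $\pi$. The term for $\pi$ is $Q(\pi)$ times the divergence between the laws of the next bit under $Q$ and under $P$.

Suppose user $i$ speaks at $\pi$. By (1), under both $P$ and $Q_i$, the law of $X_i$ given $\pi$ is $p_i$ conditioned on $A_i(\pi)$. The term for $\pi$ therefore also occurs in the chain rule for $\mathrm{KL}(Q^\Pi\|Q_i^\Pi)$. All remaining terms on the right side are nonnegative. ∎

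### Lemma 2 (Posterior budget)

By (1), given $(F,\Pi)$ the samples are independent and $X_i$ is uniform on $A_i(\Pi)$. Hence

$$
\sum_y\mu_i(y)^2\le\max_y\mu_i(y)\le m/|A_i(\Pi)|.
$$

Fix $F$ and all samples other than $X_i$. The transcript is then determined by the string that user $i$ writes. These strings form a prefix-free set with lengths at most $\ell$, so the possible sets $A_i(\Pi)$ partition $[d]\times\Sigma$ into at most $2^\ell$ parts. Each part contributes $1/d$ to the expectation of $m/|A_i(\Pi)|$. Summing over users gives

$$
\mathbb E\sum_yV_y\le2^\ell\,\mathbb EN/d=2^\ell w.
$$

Next, fix $(y,\sigma)$ and let $s=\sum_i\mu_i(y,\sigma)$, so that $\mathbb Es=w/m$. For $i\ne j$, conditional independence gives

$$
\mathbb E[\mu_i(y,\sigma)\mu_j(y,\sigma)\mid F]=\Pr\big(X_i=X_j=(y,\sigma)\mid F\big)=(md)^{-2}.
$$

Since $\mathbb E[N(N-1)]=(dw)^2$, it follows that $\mathrm{Var}(s)=\mathbb E\sum_i\mu_i(y,\sigma)^2$. The Cauchy–Schwarz inequality over marks gives $\mathbb E\Delta_y^2\le m\,\mathbb EV_y\le2\,\mathbb EV_y$. ∎

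### Theorem 3 (Perturbation bound)

It suffices to prove the bound for each value of the public coins. Let $P$ and $Q$ be the laws of the ordered populations generated by $\mathrm{Po}_w$ and $\nu$, and put $\bar n=dw$. For a sequence $x$ of length $N$,

$$
P(x)=e^{-\bar n}\frac{(w/m)^N}{N!},\qquad Q(x)=P(x)G(x),\qquad G(x)=\prod_yg(C_y(x)).
$$

Let $x_{-i}$ be $x$ with entry $i$ deleted. On pairs $(x,i)$ with $1\le i\le N$, define two finite measures

$$
\mathbb A(x,i)=P(x)G(x),\qquad\mathbb B(x,i)=P(x)G(x_{-i}).
$$

With $\tau$ ranging over the values of $(N,i,\Pi)$, let

$$
\chi^2=\sum_\tau\frac{(\mathbb A(\tau)-\mathbb B(\tau))^2}{\mathbb B(\tau)}.
$$

By the Cauchy–Schwarz inequality, sums of the form $\sum_\tau f(\tau)^2/\mathbb B(\tau)$, for a signed measure $f$, can only increase when the partition is refined.

**Step 1: the divergence is at most $2\chi^2$.** The chain rule splits the divergence into a term for $N$ and a term for $\Pi$ given $N$.

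For the first term, we use the modified logarithmic Sobolev inequality of Bobkov and Ledoux (1998). It states that if $N\sim\mathrm{Poi}(\bar n)$, $f>0$, and $\mathbb Ef(N)=1$, then

$$
\mathbb E[f(N)\log f(N)]\le\bar n\,\mathbb E\frac{(f(N+1)-f(N))^2}{f(N)}.
$$

Take $f(j)=Q(N=j)/P(N=j)$. Using $jP(N=j)=\bar nP(N=j-1)$, we find

$$
\mathbb A(N=j)=\bar nP(N=j-1)f(j),\qquad\mathbb B(N=j)=\bar nP(N=j-1)f(j-1).
$$

The right side of the inequality is therefore the analogue of $\chi^2$ for the coarser statistic $N$, and is at most $\chi^2$.

For the second term, observe that $\mathbb A(N=j,i)=Q(N=j)$, and that $\mathbb A$ conditioned on $(N,i)$ is $Q$ conditioned on $N$. Under $\mathbb B$ conditioned on $(N,i)$, the sample $X_i$ is uniform and independent of the rest. By Lemma 1, the second term is at most

$$
\sum_{N,i}\mathbb A(N,i)\,\mathrm{KL}\big(\mathbb A(\Pi\mid N,i)\,\|\,\mathbb B(\Pi\mid N,i)\big).
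$$

For finite measures $a,b$ with total masses $|a|,|b|$,

$$
|a|\,\mathrm{KL}\Big(\frac a{|a|}\Big\|\frac b{|b|}\Big)\le\sum\Big(a\log\frac ab-a+b\Big)\le\sum\frac{(a-b)^2}b.
$$

Here we used $|a|\log(|a|/|b|)\ge|a|-|b|$ and $\log t\le t-1$. So the second term is also at most $\chi^2$.

**Step 2: restoring independence.** Write $g=(1+g')/2$, where $g'=2g-1$ is nonnegative and has mean one under $\mathrm{Po}_w$. For $J\subseteq[d]$, define the probability law

$$
\widetilde Q(J,x)=2^{-d}P(x)\prod_{z\in J}g'(C_z(x)).
$$

Call user $i$ *free* if $Y_i\notin J$, and put $\mathbb M(J,x,i)=\widetilde Q(J,x)\,\mathbb I(i\text{ is free})$. If $x_i=(y,\sigma)$, expanding the product gives

$$
P(x)\prod_{z\ne y}g(C_z(x))=2\sum_J\mathbb M(J,x,i).
$$

Let $\nabla_\sigma g(c)=g(c+e_\sigma)-g(c)$, where $e_\sigma$ is a unit vector, and let $\Gamma_i=\nabla_{\sigma_i}g(C_{Y_i}(X_{-i}))$. Since $g\ge1/2$,

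$$
\mathbb A-\mathbb B=2\,\Gamma_i\sum_J\mathbb M,\qquad\mathbb B\ge\sum_J\mathbb M.
$$

Let $F$ record $J$, $N$, and the positions and samples of all users who are not free. Substituting the last display into $\chi^2$ and refining $(N,i,\Pi)$ to $(F,i,\Pi,X_i)$ gives

$$
\chi^2\le4\,\mathbb E_{\widetilde Q}\sum_{i\text{ free}}\big(\mathbb E_{\widetilde Q}[\Gamma_i\mid F,\Pi,X_i]\big)^2.\tag{4}
$$

Given $F$, the value $\widetilde Q(J,x)$ does not depend on the free samples. They are therefore independent and uniform on $J^c\times\Sigma$. Given $J$, their number is $\mathrm{Poi}(w|J^c|)$. Fixing the other samples leaves an $\ell$-bit protocol among the free users. Thus Lemma 2 applies conditionally on each $J\neq[d]$, and we use its notation below. The set $J=[d]$ contributes nothing to (4).

**Step 3: Poisson approximation of the posterior.** The Poisson identity and the equality of means give

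$$
\mathbb E_{\mathrm{Po}_w}\,g(C+e_\sigma)=\frac mw\,\mathbb E_{\mathrm{Po}_w}[C(\sigma)g(C)]=1.
$$

So $\nabla_\sigma g$ has mean zero under $\mathrm{Po}_w$, and it takes values in $[-2\delta,2\delta]$.

Condition on $(F,\Pi)$ and on $X_i=(y,\sigma)$. The other free users lie in cell $y$ independently, with probabilities $\mu_j(y)$. As in Le Cam (1960), couple each such indicator with a $\mathrm{Poi}(\mu_j(y))$ number of copies, so that the two differ with probability at most $\mu_j(y)^2$. Give the copies independent marks with law $\mu_j(y,\cdot)/\mu_j(y)$. The resulting count vector has independent Poisson coordinates with means $\sum_{j\ne i}\mu_j(y,\cdot)$.

Two Poisson laws differ in total variation by at most the difference of their means. The conditional law of $C_y(X_{-i})$ is therefore within $V_y+\Delta_y+\mu_i(y)$ of $\mathrm{Po}_w$. Since $\mu_i(y)^2\le V_y$ and $\min\{1,V_y\}^2\le V_y$,

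$$
\big(\mathbb E[\Gamma_i\mid F,\Pi,X_i]\big)^2\le16\delta^2\min\{1,V_y+\Delta_y+\mu_i(y)\}^2\le96\,\delta^2\min\{1,V_y+\Delta_y^2\}.
$$

Given $(F,\Pi)$, the expected number of free users in cell $y$ is $\sum_i\mu_i(y)\le w+\Delta_y$. Considering the cases $\Delta_y\le1$ and $\Delta_y>1$ shows that

$$
(w+\Delta_y)\min\{1,V_y+\Delta_y^2\}\le(1+w)(V_y+\Delta_y^2).
$$

By (4) and Lemma 2, $\chi^2\le4\cdot96\cdot3\cdot2^\ell w(1+w)\delta^2$. Step 1 completes the proof. ∎

### Theorem 4 (Decoy bound)

Let $\nu$ be the measure in brackets in (2). By the hypotheses, it is a probability law with the same mean as $\mathrm{Po}_w$, and its density with respect to $\mathrm{Po}_w$ is within $\delta$ of one.

By (2), both populations can be generated as follows. Declare each cell a decoy with probability $\kappa$, and draw the counts of all other cells from $\nu_0$. Then draw the decoy counts from $\mathrm{Po}_w$ if $h=0$, and from $\nu$ if $h=1$.

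The decoy set and the other counts have the same law in both cases. By convexity of $\mathrm{KL}$, we may condition on them. The users in decoy cells can then simulate the original protocol: using public coins, they insert the known users at uniformly random positions and compute those users' bits. This is an $\ell$-bit protocol for the population of decoy cells. Theorem 3 and data processing give the claim. ∎

### Theorem 5 (Closeness testing on a blackboard)

We use the result of Chan et al. (2014) that unconstrained closeness testing on $K$ symbols at distance $\beta$ takes $\Theta(K^{2/3}/\beta^{4/3}+\sqrt K/\beta^2)$ samples, for any fixed error probability at most $1/3$.

**Upper bound.** If $2^\ell\ge k$, users publish their samples. Otherwise, put $K=2^\ell$ and partition $[k]$ into $K/2$ blocks of size at most $3k/K$. Draw public fair signs $\xi_x$. Each user reports the block and sign of its sample. The $L_1$ distance between the two laws of reports is at least

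$$
Z=\sum_B\Big|\sum_{x\in B}\xi_x\big(p(x)-q(x)\big)\Big|.
$$

Let $v=\sum_B\|(p-q)_B\|_2$. If $\mathrm{TV}(p,q)\ge\alpha$, then $v\ge2\alpha\sqrt{K/(3k)}$. Khintchine's inequality gives $\mathbb EZ\ge v/\sqrt3$, and Minkowski's inequality gives $\mathbb EZ^2\le v^2$. By the Paley–Zygmund inequality, with probability at least $1/12$ the reports are at total variation distance at least $\beta=(\alpha/6)\sqrt{K/k}$.

Run the unconstrained tester on the reports, with distance $\beta$ and error probability $1/100$. This takes $O(k^{2/3}/\alpha^{4/3}+k/(\alpha^2\sqrt K))$ users. Repeat $24$ times with fresh users and signs, and reject if any run rejects. Both error probabilities are below $1/3$.

**Lower bound.** The last two terms are the unconstrained lower bound. That bound also covers the first term when $k$ is bounded, so we may assume that $k$, and hence $n$, is large. Suppose a tester exists with $n\le c_1k/(\alpha^22^{\ell/2})$, where $c_1$ is a small constant. Put

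$$
L=\lceil800n/k\rceil,\qquad d=Lk,\qquad\lambda=\kappa=8n/d\le1/100,\qquad a=408\,\alpha\sqrt L.
$$

Since $a^2\le408^2(\alpha_0^2+800c_1)$, we have $a\le1/2$ when $\alpha_0$ and $c_1$ are small. Use the populations of Section 3.3.1. By (3), Theorem 4 applies with

$$
\delta=30a^2\lambda=240\cdot408^2\,\alpha^2n/k=O(c_12^{-\ell/2}).
$$

For small $c_1$, every $(\ell+1)$-bit protocol thus has divergence at most $1/100$. By Pinsker's inequality, its distinguishing advantage is below $1/10$.

We now build a protocol with a larger advantage. Group the cells into $k$ symbols of $L$ cells each. Every user announces its mark, and the first $n$ users of each mark run the tester on their symbols.

Condition on the decoy set and the signs $\theta$. Let $r^\pm(x)$ be the total rate of symbol $x$ with mark $\pm$, and let $|r^\pm|=\sum_xr^\pm(x)$. The two groups have Poisson sizes with means $|r^\pm|$, and their symbols are independent draws from $p=r^+/|r^+|$ and $q=r^-/|r^-|$. Since $|r^\pm|\ge\lambda d/2=4n$, both groups have at least $n$ users except with probability $O(1/n)$. If $h=0$, then $p=q$.

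If $h=1$, then $r^+(x)-r^-(x)=2\lambda aS_x$, where $S_x$ is the sum of the signs of the non-decoy cells of $x$. The $S_x$ are independent and centered, with $\mathbb ES_x^2=(1-\kappa)L$ and $\mathbb ES_x^4\le3L^2$. Hölder's inequality gives $\mathbb E|S_x|\ge0.56\sqrt L$. By Chebyshev's inequality, except with probability $O(1/k)$,

$$
\sum_x|S_x|\ge\frac{k\sqrt L}2\qquad\text{and}\qquad\Big|\sum_xS_x\Big|\le\frac{k\sqrt L}4.
$$

With probability at least $0.99$ there are at most $100\lambda d$ decoys, and then $|r^+|\le102\lambda d$. On these events,

$$
\|p-q\|_1\ge\frac{\|r^+-r^-\|_1-\big||r^+|-|r^-|\big|}{|r^+|}\ge\frac a{204\sqrt L}=2\alpha.
$$

The protocol therefore has advantage at least $1/3-0.01-O(1/n+1/k)>1/10$, a contradiction. ∎

### Lemma 6 (Moment matching against protocols)

The decoys have rate $w=2R\lambda=D/10$, and the other rates $\lambda U_h$ lie in $[0,w/2]$. Let $\nu_h$ be the law of a $\mathrm{Poi}(\lambda U_h)$ count. For each $j\ge0$,

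$$
\frac{\nu_h(j)}{\mathrm{Po}_w(j)}=\mathbb Ef_j(\lambda U_h),\qquad f_j(z)=e^{w-z}(z/w)^j.
$$

On the complex disk $|z|\le w$, we have $|f_j(z)|\le e^{2w}$. By Cauchy's estimates, the Taylor polynomial of degree $D$ approximates $f_j$ on $[0,w/2]$ within $e^{2w}2^{-D}\le2^{-D/2}$. This polynomial has the same expectation under both priors. Hence

$$
|\nu_1(j)-\nu_0(j)|\le2^{1-D/2}\,\mathrm{Po}_w(j)\qquad\text{for all }j.
$$

Apply Theorem 4 with $\delta=2^{1-D/2}/\kappa$, noting that $4w(1+w)\le D^2$. ∎

### Theorem 7 (Approximation degree equals bits per user)

By enlarging $C$, we may assume $\ell\ge2$. Then $2\le R\le\ell2^{c\ell}$, $k\ge2^\ell$, and $n\ge2^{(1-c)\ell}$. All estimates are clipped to $[0,1]$.

**Lower bound.** Let $D=40\ell$ and $\mathcal E=\mathcal E_\varphi(D,R)$. By the Hahn–Banach and Riesz theorems, there is a signed measure $\rho$ on $[0,R]$ that annihilates polynomials of degree at most $D$ and satisfies

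$$
\int(1+u)\,d|\rho|\le1,\qquad\int\varphi\,d\rho=\mathcal E.
$$

Write $\rho=\rho_1-\rho_0$ for its Jordan decomposition. The two parts have a common mass $m_0$ and a common first moment $m_1$, with $m_0+m_1\le1/2$.

Let $\kappa=1/(8R)$. Obtain the law of $W_h$ from $\rho_h$ by adding mass $\kappa$ at $2R$ and mass $1-m_0-\kappa$ at the point

$$
\frac{3/4-m_1}{1-m_0-\kappa}\in(0,2].
$$

Then $\mathbb EW_h=1$ and $\mathbb E\varphi(W_1)-\mathbb E\varphi(W_0)=\mathcal E$. These laws have the form required by Lemma 6, with $\lambda=2n/k$. With $d=k$, the two transcript laws are therefore within total variation distance $O(2^{-\ell})$.

Draw independent weights $W(x)$ from the law of $W_h$, let $\overline W$ be their average, and put $p(x)=W(x)/(k\overline W)$. (Choose $p$ arbitrarily if $\overline W=0$.) Given the weights and $N$, the population consists of independent draws from $p$. We have $\mathbb EN=2n$ and $\mathrm{Var}(N)\le2n(1+4\ell)$, so $N\ge n$ except with probability $O(\ell/n)$. On that event, the first $n$ users can run any given estimator.

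By the Lipschitz condition, $F_\varphi(p)$ is within $|1-\overline W|$ of the average of the $\varphi(W(x))$. Since $\mathrm{Var}(W_h)\le2R$,

$$
\mathbb E\,|F_\varphi(p)-\mathbb E\varphi(W_h)|\le\sqrt{2R/k}+1/\sqrt k.
$$

Comparing the expectations of the estimator under $h=0$ and $h=1$ gives

$$
\mathcal E\le2\,\mathcal R_\varphi(n,\ell)+O\big(2^{-\ell}+\ell/n+\sqrt{R/k}\big).
$$

The last term is $O(2^{-c\ell})$.

**Upper bound.** Now let $D=\lfloor c\ell\rfloor$, and let $P(u)=\sum_{j\le D}b_j(u/R)^j$ attain $\mathcal E=\mathcal E_\varphi(D,R)\le1$. Then $|P|\le3R$ on $[0,R]$. By the Bernstein–Walsh inequality, a polynomial of degree $D$ bounded by one on $[0,1]$ is bounded by $(3+2\sqrt2)^D$ on the unit disk. Cauchy's estimates then give $\sum_j|b_j|\le3R\cdot12^D$.

Choose a public uniformly random set $B$ of $2^\ell-1$ symbols. Each user reports its sample if it lies in $B$, and a blank otherwise. Use two disjoint groups of users with independent $\mathrm{Poi}(n/4)$ sizes. These exceed $n$ in total with probability at most $2/n$, in which case we output zero. It suffices to analyze the version without this cutoff.

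Put $t=\ell/4$. The counts $N_x,N_x'$ in the two groups are independent $\mathrm{Poi}(tu_x/R)$ variables. Output the average over $x\in B$ of

$$
Z_x=\mathbb I(N_x\le2t)\,\mathbb I(N_x'\le t/2)\sum_{j\le D}b_j\frac{(N_x)_j}{t^j},
$$

where $(N)_j$ is the falling factorial. We have $|Z_x|\le S$, where $S=3R\cdot24^D\le3\ell\cdot48^{c\ell}$.

Suppose $u_x\le R$. Without its indicators, $Z_x$ has mean $P(u_x)$. Since $D\le t/2$, a Chernoff bound gives

$$
\mathbb E\Big[\frac{(N_x)_j}{t^j}\,\mathbb I(N_x>2t)\Big]=\Big(\frac{u_x}R\Big)^j\Pr(N_x+j>2t)\le e^{-t/10}.
$$

Also $\Pr(N_x'>t/2)\le2u_x/R$ by Markov's inequality. Hence

$$
|\mathbb EZ_x-\varphi(u_x)|\le\mathcal E(1+u_x)+2u_x/R+Se^{-t/10}.\tag{5}
$$

If $u_x>R$, then $|\mathbb EZ_x|\le S\Pr(N_x'\le t/2)\le Se^{-t/10}$ and $\varphi(u_x)\le1$, so (5) holds as well.

Averaging (5) over $x$ bounds the bias by $2\mathcal E+2/R+Se^{-t/10}$. The counts and the choice of $B$ each contribute at most $S^2/|B|$ to the variance. Finally, $Se^{-t/10}$, $S/\sqrt{|B|}$, and $2/n$ are all $O(2^{-c\ell})$. ∎

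### Lemma 8 (Nearly uniform priors with matching moments)

Take $A\ge2b$ and $z_j=Aj^2$ for $1\le j\le D$. Put

$$
S(u)=\prod_{j\le D}(1-u/z_j),\qquad\Psi(u)=(u-1)(u-b)S(u).
$$

Give each root $z$ of $\Psi$ the signed weight $\omega(z)=(1-b)/\Psi'(z)$. There are $D+2$ roots, so Lagrange interpolation shows that $\omega$ annihilates polynomials of degree at most $D$. We have $\omega(1)=1/S(1)\ge1$ and $\omega(b)=-1/S(b)\le-1$. Moreover,

$$
z_j|S'(z_j)|=\prod_{i\ne j}\Big|1-\frac{j^2}{i^2}\Big|=\frac{(D+j)!\,(D-j)!}{2\,(D!)^2}\ge\frac12,
$$

so $|\omega(z_j)|\le8b/z_j$. Choose $A$, independently of $D$, so large that $\sum_j|\omega(z_j)|(1+\log z_j)\le\eta$.

The positive and negative parts of $\omega$ have the same mass, which is at least one. Normalize them to probability laws $\omega_0$ and $\omega_1$, respectively. Then $\omega_0(1)\ge1-\eta$ and $\omega_1(b)\ge1-\eta$.

Define $\Pr(U_h=z)=\omega_h(z)/z$ at each root, and put the remaining mass at zero. For every function $f$ on the roots,

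$$
\mathbb E[U_hf(U_h);\,U_h>0]=\int f\,d\omega_h.
$$

Taking $f(z)=z^j$, $f(z)=\log z$, and $f(z)=1/z$ gives the remaining assertions. ∎

### Theorem 9 (A linear saving in the number of bits)

**Lower bounds.** We may assume $\ell\le\lceil\log_2k\rceil$, since that many bits suffice to publish a sample. Take $b$ large and $\eta$ small in terms of the accuracy parameters. Apply Lemma 8, and then Lemma 6 with $d=k$, using

$$
D=2\ell+D_0,\qquad R=AD^2,\qquad\kappa=\frac\eta{2R},\qquad\lambda=\frac1{20AD}.
$$

If $D_0$ is a large constant depending on $A$ and $\eta$, the condition on $\kappa$ holds, and the divergence is at most $4C_0A^2\eta^{-2}D^62^{\ell-D}\le1/100$. No protocol then has advantage $1/10$.

As before, let $p$ be proportional to independent weights $W(x)$ drawn from the law of $W_h$. Their common mean is $1-\kappa+\eta\in[1,1+\eta]$. The weights are $O(\log^2k)$, so by Chebyshev's inequality every empirical average below is within $k^{-1/3}$ of its mean with probability $1-o(1)$. Likewise, $N\ge\lambda k/2$ with probability $1-o(1)$.

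*Tolerant testing.* Under $h=0$, the distance from $p$ to the uniform law is at most the average of $|W(x)-1|$. Its mean is

$$
\mathbb E(W_0-1)+2\Pr(W_0=0)\le3\eta<\varepsilon_1.
$$

Under $h=1$, the support occupies at most a fraction $1/b+2\eta+o(1)$ of the domain. The distance to the uniform law therefore exceeds $\varepsilon_2$.

*Support size.* Use only $k'=\lfloor k/(1+2\eta)\rfloor$ cells. The weights then sum to at most $k$ with probability $1-o(1)$, so all nonzero masses are at least $1/k$. The support sizes under the two hypotheses are separated by $(1-1/b-3\eta-o(1))k'>2\varepsilon k$.

*Entropy.* With bars denoting empirical averages,

$$
H(p)=\log k+\log\overline W-\overline{W\log W}\big/\overline W.
$$

The decoys contribute equally under both hypotheses. By Lemma 8, the entropies concentrate around two values that differ by at least

$$
\frac{1-\eta}{1+\eta}\big((1-\eta)\log b-\eta\big)>2\varepsilon.
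$$

In each case, a successful protocol with $n\le\lambda k/2$ users would have advantage $1/3-o(1)$. Hence $n>k/(40AD)=\Omega(k/\ell)$.

**Upper bounds for tolerant testing and support size.** Replace $\ell$ by $\min\{\ell,\lfloor\log_2k\rfloor\}$. By Markov's inequality, it suffices to make the expected error an arbitrarily small constant. For $\varphi(u)=(1-u)_+$, the functional $F_\varphi(p)$ is the distance to uniformity. When all nonzero masses are at least $1/k$, the support size is $k(1-F_\varphi(p))$.

We use Jackson's theorem: an $O(1)$-Lipschitz function on $[-r,r]$ is uniformly within $O(r/D)$ of a polynomial of degree $D$, which can be taken even if the function is even. Applying it to $v\mapsto(1-v^2)_+$ gives

$$
\mathcal E_\varphi(D,R)=O(\sqrt R/D).\tag{6}
$$

Take $n=\lceil Mk/\ell\rceil$, with $M$ a large constant. For $\ell$ above a constant $\ell_0$, Theorem 7 applies with $R=\Theta(\ell^2/M)$. The error is $O(M^{-1/2}+M/\ell^2+2^{-c\ell})$, which is as small as desired.

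For $\ell<\ell_0$, choose a large constant number of uniformly random symbols. For each chosen $x$, ask $Mk$ fresh users whether they hold $x$. The resulting estimate of $u_x$ has expected error at most $\sqrt{u_x/M}$, which averages to at most $M^{-1/2}$. Plugging in estimates $F_\varphi$ to any fixed accuracy with $O(k)$ users. This argument works for every bounded, uniformly continuous $\varphi$.

**Upper bound for entropy.** Put $T=\ell^{3/2}$. Let $\varphi_T(u)=u\log(eT/u)$ for $u\le T$, and $\varphi_T(u)=T$ for $u>T$. Checking the two cases gives

$$
u\log u=u\log(eT)-\varphi_T(u)+\int_T^\infty(u-t)_+\frac{dt}t.
$$

Averaging over symbols yields

$$
\log k-H(p)=\log(eT)-F_{\varphi_T}(p)+\int_T^\infty G_t\,\frac{dt}t,\qquad G_t=\mathbb E_{X\sim p}\Big(1-\frac t{u_X}\Big)_+.\tag{7}
$$

*The term $F_{\varphi_T}$.* The even function $f(v)=\big(\varphi_T(v^2)-v^2\log(eT)\big)/(1+v^2)$ satisfies

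$$
|f'(v)|=\frac{2|v|\,|1+s+\log s|}{(1+v^2)^2},\qquad s=\min\{v^2,T\},
$$

so it is $O(1)$-Lipschitz uniformly in $T$. Approximate it by Jackson's theorem, multiply by $1+u$, and add $u\log(eT)$. This proves (6) for $\varphi_T$.

For $\ell\ge\ell_0$, Theorem 7 applied to $\varphi_T/T$ estimates $F_{\varphi_T}$ with $\lceil Mk/\ell\rceil$ users and error $O(M^{-1/2}+MT/\ell^2+T2^{-c\ell})$. This is as small as desired when $M$ and then $\ell_0$ are large. For $\ell<\ell_0$, use the plug-in protocol above.

*The integral.* Following the approach of Acharya et al. (2019), we draw a symbol and estimate its mass, with an effort that depends on the scale. Fix $t\in[1,k]$ and $\gamma\in(0,1]$, and name the symbols by binary strings of length $\lceil\log_2k\rceil$.

A draw $X\sim p$ can be produced on the board one digit at a time. At a prefix $z$, toss a public coin $\beta$ and ask a fresh user whether its sample begins with $z\beta$. Repeat until some user says yes, and extend the prefix accordingly. The extension has the correct conditional law and takes $2/p(z)$ users in expectation.

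The prefix $z$ is visited with probability $p(z)$. The expected number of users spent at prefixes of mass above $t/k$ is therefore at most

$$
2\sum_{i<\lceil\log_2k\rceil}\min\{2^i,k/t\}=O\big((k/t)\log(2t)\big).
$$

Abort, with score zero, after $1/\gamma$ times this many users. If $u_X>t$, all prefixes of $X$ have mass above $t/k$. By Markov's inequality, the probability that we abort a draw with $u_X>t$ is at most $\gamma$. Draws with $u_X\le t$ contribute zero to $G_t$ in any case.

If the draw completes, ask $\lceil k/(t\gamma^2)\rceil$ fresh users whether they hold $X$. Let $\hat u$ be $k$ times the fraction who say yes, and score $(1-t/\hat u)_+$. The expected error of this score is at most

$$
\frac{\mathbb E|\hat u-u_X|}{\max\{u_X,t\}}\le\frac{\gamma\sqrt{u_Xt}}{\max\{u_X,t\}}\le\gamma.
$$

Averaging $\lceil\gamma^{-2}\rceil$ scores estimates $G_t$ with expected error at most $3\gamma$. This uses $O(\gamma^{-4}(k/t)\log(2t))$ users, each sending one bit.

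Finally, fix a small $\eta>0$ and apply this procedure at each $t_j=Te^{\eta j}\le k$, for $j\ge0$, with $\gamma_j=(j+1)^{-2}$. The function $G_t$ is nonincreasing, lies in $[0,1]$, and vanishes for $t\ge k$. Hence $\eta\sum_jG_{t_j}$ is within $\eta$ of the integral in (7), and the total expected error is at most $\eta+3\eta\sum_j\gamma_j\le6\eta$. The number of users is

$$
\sum_jO\big((j+1)^8(k/t_j)\log(2t_j)\big)=O_\eta\big(k\log(2T)/T\big)=O_\eta(k/\ell).\qquad∎
$$
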